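\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,tikz}

\newcommand{\dia}{\diamondsuit}
\newcommand{\Nom}{\mathbf{Nom}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\TAB}{\mathbf{TAB}_{\mathbf{IB}}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\tok}{\mathsf{tok}}
\newcommand{\rt}{\mathsf{root}}
\newcommand{\leaf}{\mathsf{leaf}}
\newcommand{\Go}{\mathsf{Go}}
\newcommand{\Ret}{\mathsf{Ret}}

\begin{document}
\title{Tight Lower Bounds for Analytic Tableau Calculi for Undirected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Nishimura and Takagi gave a complete and terminating tableau calculus for the hybrid logic of undirected graphs. We show that its smallest proofs have triply exponential size in the worst case, and that this is not due to the choice of rules. Take any finite set of sound schematic rules that extend branches. Consider tree-shaped proofs containing only subformulas of the root formula, their negations, and literals on equality and adjacency of nominals. Such proofs require size $2^{2^{\Omega(n)}}$, and size $2^{2^{2^{\Omega(n)}}}$ if subformulas keep their polarity, already for formulas of length $n$ with one nominal. The calculus of Nishimura and Takagi meets the second bound, and its extension by analytic cut meets the first. If Boolean combinations of five such formulas are also allowed, a finite calculus has proofs of size $2^{O(n^2)}$.
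\end{abstract}

\section{Introduction}

\subsection*{Background}

Hybrid logic adds names of worlds, called nominals, to modal logic. With nominals one can define irreflexivity, and hence the class of undirected graphs. Building on work of Bolander and Blackburn \cite{BB07,BB09}, Nishimura and Takagi \cite{NT} constructed a complete and terminating tableau calculus $\TAB$ for this class.

Their termination proof has two ingredients: a loop check and the quasi-subformula property. The latter says that, apart from simple statements about nominals, a branch contains only subformulas of the root formula and their negations. The argument bounds branches by two exponentials, and thus tableaux by three. Validity itself is decidable in exponential time.

\subsection*{Motivation}

We ask how much of this gap a better calculus could close. One might improve the loop check or the order of rule applications. One might also add rules that combine several premises, look under several modal operators, or create several nominals at once. Such rules can merge cases that $\TAB$ has to treat separately. A lower bound for $\TAB$, with or without cut, therefore does not answer the question. We need a bound that does not depend on the rules.

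\subsection*{Results}

By a calculus we mean any finite set of sound schematic rules that add formulas to a branch (Definition~\ref{defrule}). Proofs are trees. A proof is \emph{analytic} if it contains only quasi-subformulas and literals on equality and adjacency. It is \emph{polarized} if, in addition, each subformula appears with a sign that it has in the root formula. All proofs in $\TAB$ are polarized. For valid formulas of length $n$, we prove the following.
\begin{enumerate}
\item In every calculus, polarized proofs need size $2^{2^{2^{\Omega(n)}}}$ and analytic proofs need size $2^{2^{\Omega(n)}}$ in the worst case (Theorem~\ref{thmlower}). The constants depend on the calculus. The hard formulas contain one nominal.
\item $\TAB$ attains the first bound, and $\TAB$ with analytic cut attains the second (Theorems~\ref{thmupper3} and~\ref{thmupper2}). Each is therefore optimal in its class, up to the constant in the top exponent.
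\item The lower bounds fail if Boolean combinations of five such formulas may appear on a branch. Then a finite calculus has proofs of size $2^{O(n^2)}$ (Theorem~\ref{thmupper1}).
\end{enumerate}
The main step is the merging lemma (Lemma~\ref{lemmerge}). It shows that no rule can make progress on the hard formulas without splitting the branch.

\subsection*{Related Work}

The closest earlier example that we know is due to Motik, Shearer and Horrocks \cite[Section 5.3]{MSH}. They exhibit a hypertableau derivation that creates doubly exponentially many individuals in spite of anywhere blocking. Like them, we use a binary tree whose height is controlled by a counter. Their example concerns a particular derivation in a particular calculus, whereas we bound the smallest proof in every calculus of a class. Cialdea Mayer \cite{CM} gives a doubly exponential upper bound on branches for a richer hybrid logic.

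That analytic cut can shorten propositional tableaux is well known \cite{DM}. Hrube\v{s} \cite{Hr} proved exponential lower bounds for Hilbert-style modal systems. We know of no earlier doubly or triply exponential bound that is independent of the tableau rules.

Several of our tools are standard. The use of one nominal to impose a formula on many worlds is the spy-point technique \cite{BS,ABM}. We count branches as in Prover--Delayer games \cite{PI}. The upper bounds use type elimination \cite{Pr}, bulldozing as in \cite{NT}, and the idea of Tseitin's extension rule \cite{Ts}.

\subsection*{Organization of the Paper}

Section~\ref{secprelim} fixes the semantics and the notion of a calculus. Section~\ref{seclower} constructs the hard formulas and proves the lower bounds. Section~\ref{secupper} proves the upper bounds, and Section~\ref{secconc} lists open questions.

\section{Preliminaries}\label{secprelim}

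\subsection{Kripke Semantics of Hybrid Logic}

Formulas are given by
\[
\varphi ::= p \mid i \mid \neg\varphi \mid \varphi\land\varphi \mid \dia\varphi \mid @_i\varphi,
\]
where $p$ is a propositional variable and $i\in\Nom$ is a nominal. We write $\varphi\lor\psi$ for $\neg(\neg\varphi\land\neg\psi)$, $\varphi\to\psi$ for $\neg(\varphi\land\neg\psi)$, $\varphi\leftrightarrow\psi$ for the conjunction of two implications, and $\square\varphi$ for $\neg\dia\neg\varphi$.

A \emph{model} is a Kripke model in which each nominal is true at exactly one world. The formula $@_i\varphi$ is true if $\varphi$ holds at the world of $i$. An \emph{orthomodel} is a model whose relation is irreflexive and symmetric. In this paper, \emph{valid} means true at all worlds of all orthomodels.

\subsection{Tableau Calculi}

\begin{definition}[calculus]\label{defrule}
A \emph{rule} consists of a finite set of \emph{premises} and a finite, possibly empty, list of \emph{alternatives}. Each alternative is a finite set of formulas, and all formulas of the rule have the form $@_i\alpha$. Some nominals that do not occur in the premises are declared \emph{new}, and the others are \emph{old}.

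The rule is \emph{sound} if, in every orthomodel satisfying the premises, the new nominals can be reinterpreted so that all formulas of some alternative are true. A \emph{calculus} is a finite set of sound rules.
\end{definition}

An instance of a rule is obtained by substituting formulas for variables and nominals for nominals. It is \emph{applicable} to a set $\Theta$ if its premises lie in $\Theta$ and the new nominals are replaced by distinct fresh nominals. Fresh means that they occur neither in $\Theta$ nor elsewhere in the substitution.

\begin{definition}[proof]
A \emph{proof} of $\theta$ is a finite tree whose nodes carry sets of formulas. The root carries $\{@_{i_0}\neg\theta\}$, where $i_0$ does not occur in $\theta$. At a node carrying $\Theta$, an applicable rule instance is chosen, and the node has one child, carrying $\Theta\cup A$, for each alternative $A$. The \emph{size} of a proof is its number of nodes.
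\end{definition}

Thus branches are closed by rules without alternatives. The usual closure condition is the rule with premises $@_ip$ and $@_i\neg p$. Loop checks and other side conditions only remove proofs, so our lower bounds hold in their presence.

\begin{definition}[analytic and polarized proofs]
Fix $\theta$. Let $Q$ consist of the subformulas of $\neg\theta$ and their negations. Let $P\subseteq Q$ be the least set that contains $\neg\theta$ and is closed under
\begin{gather*}
\neg\neg\psi\mapsto\psi,\qquad \psi\land\chi\mapsto\psi,\chi,\qquad \neg(\psi\land\chi)\mapsto\neg\psi,\neg\chi,\\
\dia\psi\mapsto\psi,\qquad \neg\dia\psi\mapsto\neg\psi,\qquad @_j\psi\mapsto\psi,\qquad \neg @_j\psi\mapsto\neg\psi.
\end{gather*}
The formulas $j$, $\neg j$, $\dia j$ and $\neg\dia j$, for $j\in\Nom$, are \emph{relational}. A formula $\psi$ is \emph{permitted} if it is relational or lies in $Q$. We apply both words to $@_i\psi$ as well.

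A proof of $\theta$ is \emph{analytic} if $\psi$ is permitted for every $@_i\psi$ in it. It is \emph{polarized} if every such $\psi$ is relational or lies in $P$.
\end{definition}

\subsection{The Calculus $\TAB$}

Besides the usual closure condition, $\TAB$ has the following rules.
\[
\begin{array}{ll@{\qquad}ll}
{[\neg\neg]} & @_i\neg\neg p\ /\ @_ip &
{[\land]} & @_i(p\land q)\ /\ @_ip,\ @_iq\\
{[\neg\land]} & @_i\neg(p\land q)\ /\ @_i\neg p\mid @_i\neg q &
{[\dia]} & @_i\dia p\ /\ @_i\dia j,\ @_jp\\
{[\neg\dia]} & @_i\neg\dia p,\ @_i\dia j\ /\ @_j\neg p &
{[\square_{sym}]} & @_i\neg\dia p,\ @_j\dia i\ /\ @_j\neg p\\
{[@]} & @_i@_jp\ /\ @_jp &
{[\neg @]} & @_i\neg @_jp\ /\ @_j\neg p\\
{[Id]} & @_ip,\ @_ij\ /\ @_jp &
{[\mathit{Ref}]} & /\ @_ii\\
(\mathcal I) & /\ @_i\neg\dia i
\end{array}
\]
In $[\mathit{Ref}]$ and $(\mathcal I)$, the nominal $i$ already occurs on the branch. The rule $[\square_{sym}]$ is displayed in \cite{NT} with the premise $@_i\square p$. We state it in the form in which it is used in the proof of \cite[Lemma 10]{NT}.

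In $[\dia]$, the nominal $j$ is new and is said to be \emph{generated} by $i$. This rule is used at most once per formula, and neither $[\dia]$ nor $[Id]$ is applied to the formula $@_i\dia j$ that it produces. The loop check $(\mathcal D)$ allows $[\dia]$ at $i$ only if no two nominals among $i$ and its ancestors under generation carry the same formulas of $Q$.

\begin{theorem}[{\cite[Theorems 3 and 4]{NT}}]\label{thmNT}
$\TAB$ is terminating, and every valid formula has a proof in it.
\end{theorem}

Inspection of the rules shows that every proof in $\TAB$ is polarized. The \emph{cut} rule has no premises and has the alternatives $@_ip\mid @_i\neg p$. \emph{Analytic cut} is its restriction to subformulas of $\neg\theta$ and nominals on the branch. Proofs in $\TAB$ with analytic cut are analytic.

\section{Lower Bounds for All Calculi}\label{seclower}

\subsection{Constructing the Formulas}

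Our formula describes a recursive procedure of depth $2^m-1$. A call makes two subcalls, one after the other, and then creates a token to report that it has finished. Every call and token is created at the end of a long path, and in the middle of that path there is a disjunction. Both disjuncts lead to the same outcome, but a rule of small modal depth cannot see this.

Fix $m\ge1$ and $D\ge2$, and put $h=2^m-1$ and $L=2D$. We use one nominal $s$ and the variables
\[
\call,\ \tok,\ \rt,\ g_0,\ g_1,\qquad e_{\lambda,r}\ (1\le\lambda\le3,\ 1\le r\le L),\qquad p_l,\ q_l\ (1\le l\le m).
\]
For $a\in\{0,1\}$, define
\begin{align*}
\beta^a_{\lambda,L+1}&=\call\land g_a\land\dia\dia s &&(\lambda=1,2),\\
\beta^a_{3,L+1}&=\tok\land g_a\land\dia\dia s,\\
\beta^a_{\lambda,r}&=e_{\lambda,r}\land\dia\beta^a_{\lambda,r+1} &&(D\le r\le L),\\
\beta_{\lambda,D}&=\beta^0_{\lambda,D}\lor\beta^1_{\lambda,D},\\
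\beta_{\lambda,r}&=e_{\lambda,r}\land\dia\beta_{\lambda,r+1} &&(1\le r<D),
\end{align*}
and let $\Go_\lambda=\dia\beta_{\lambda,1}$. The following boxes run down and up such a path:
\begin{align*}
[\lambda]\chi&=\square(e_{\lambda,1}\to\square(e_{\lambda,2}\to\cdots\square(e_{\lambda,L}\to\square(\call\to\chi))\cdots)),\\
[\lambda]^-\chi&=\square(e_{\lambda,L}\to\square(e_{\lambda,L-1}\to\cdots\square(e_{\lambda,1}\to\square(\call\to\chi))\cdots)).
\end{align*}

We read $p_1\cdots p_m$ and $q_1\cdots q_m$ as binary numbers $p$ and $q$, most significant bit first. Let $C$ be the conjunction of
\begin{gather*}
q_m\leftrightarrow\neg p_m,\qquad (q_l\leftrightarrow\neg p_l)\leftrightarrow(p_{l+1}\land\neg q_{l+1})\quad(l<m),\\
\call\land q_l\to[\lambda]p_l,\qquad \call\land\neg q_l\to[\lambda]\neg p_l\quad(l\le m,\ \lambda=1,2).
\end{gather*}
The first line says that $q=p+1 \bmod 2^m$. Where it holds, $\leaf=p_1\land\neg q_1$ says that $p=h$.

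\begin{definition}
We put $\theta_{m,D}=\neg\varphi$, where
\begin{align*}
\Ret&=\neg\rt\land[1]^-\Go_2\land[2]^-\Go_3,\\
\Psi&=(\call\land\neg\leaf\to\Go_1)\land(\call\land\leaf\to\Go_3)\land(\tok\to[3]^-\Ret),\\
\Phi&=C\land(g_0\lor g_1\to\Psi),\\
\varphi&=\rt\land\beta^0_{1,L+1}\land @_s\square\square\Phi.
\end{align*}
\end{definition}

The length of $\theta_{m,D}$ is $O(mD)$. In the rest of this section, $P$ and $Q$ refer to this formula.

\begin{lemma}\label{lemvalid}
The formula $\varphi$ has no symmetric model. Hence $\theta_{m,D}$ is valid.
\end{lemma}
\begin{proof}
Suppose that $\varphi$ holds at a world of a symmetric model. Call a world \emph{active} if it satisfies $(g_0\lor g_1)\land\dia\dia s$. By symmetry, active worlds satisfy $C$ and $\Psi$. Also, a world satisfying $\call\land\Go_3$ satisfies $\Ret$. Indeed, the path given by $\Go_3$ ends at an active $\tok$-world, and $[3]^-\Ret$ holds there.

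We show by downward induction on $p$ that every active $\call$-world $x$ satisfies $\Go_3$. For $p=h$, this is part of $\Psi$. Otherwise $\Go_1$ gives a path from $x$ to an active $\call$-world $y$, whose counter is $p+1$ by $C$. By the induction hypothesis, $y$ satisfies $\Go_3$, and hence $\Ret$. So $x$ satisfies $\Go_2$. The same argument with $\Go_2$ in place of $\Go_1$ shows that $x$ satisfies $\Go_3$.

The world satisfying $\varphi$ is an active $\call$-world. It therefore satisfies $\Ret$, which contradicts $\rt$. \qed
\end{proof}

\subsection{Models of Partial Runs}

A \emph{call} is a word of length at most $h$ over $\{1,2,1',2'\}$. A \emph{token} is a word $x3$ or $x3'$, where $x$ is a call. Calls and tokens are called \emph{sites}. Define
\[
\mathrm{tour}(x)=
\begin{cases}
x,\ \mathrm{tour}(x1),\ \mathrm{tour}(x2),\ x3&\text{if }|x|<h,\\
x,\ x3&\text{if }|x|=h.
\end{cases}
\]
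Let $x_0,\dots,x_N$ be the tour of the empty word. Then $N=2^{h+2}-3\ge2^{2^m}$, and $x_t=1^t$ for $t\le h$.

\begin{definition}
Let $0\le t\le N$ and $\sigma\in\{0,1\}^t$. The model $\M_\sigma$ has the following worlds and edges.
\begin{itemize}
\item It contains $x_0,\dots,x_t$ and all sites obtained from them by appending primed letters.
\item For each call $x$ in the model and each $\lambda$ such that $x\lambda'$ is a site, it contains a \emph{$\lambda$-link} (Figure~\ref{figlink}). This consists of the paths
\[
x,w_1,\dots,w_D\qquad\text{and}\qquad w_{D-1},w'_D,\dots,w'_L,x\lambda'
\]
and the edge $w_Dw'_{D+1}$. If $x\lambda\in\{x_1,\dots,x_t\}$, the link is \emph{complete} and also contains the path $w_D,w_{D+1},\dots,w_L,x\lambda$. The worlds $w_r$ and $w'_r$ belong to this link only, and have \emph{position} $r$.
\item Each site is joined to its own \emph{buffer}, and each buffer is joined to a single \emph{hub} $o$.
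\end{itemize}
All edges are symmetric, with one exception: the buffer of $x_t$ sees $o$, but $o$ does not see it.

The nominal $s$ denotes $o$. The variables $\call$, $\tok$ and $\rt$ hold exactly at calls, at tokens and at $x_0$, respectively. The variable $e_{\lambda,r}$ holds exactly at position $r$ of $\lambda$-links. We make $g_0$ true at $x_0$ and $g_{\sigma_l}$ true at $x_l$ for $1\le l\le t$; otherwise $g_0$ and $g_1$ are false. We set $p=|x|$ at a call $x$, $p=0$ at all other worlds, and $q=p+1\bmod 2^m$ everywhere.
\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.6,yscale=0.6]
\node (x) at (0,0) {$x$};
\node (a) at (0.8,0) {$w_1$};
\node (b) at (2,0) {$w_{D-1}$};
\node (c) at (3,1) {$w_D$};
\node (d) at (4.1,1) {$w_{D+1}$};
\node (e) at (5.3,1) {$w_L$};
\node (f) at (6.1,1) {$x\lambda$};
\node (c2) at (3,-1) {$w'_D$};
\node (d2) at (4.1,-1) {$w'_{D+1}$};
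\node (e2) at (5.3,-1) {$w'_L$};
\node (f2) at (6.1,-1) {$x\lambda'$};
\draw (x)--(a) (b)--(c) (c)--(d) (e)--(f) (b)--(c2) (c2)--(d2) (e2)--(f2) (c)--(d2);
\draw[dotted,thick] (a)--(b) (d)--(e) (d2)--(e2);
\end{tikzpicture}
\caption{A complete link. An incomplete link lacks $w_{D+1},\dots,w_L$ and $x\lambda$.}
\label{figlink}
\end{figure}

The set of worlds depends only on $t$, and we denote it by $W_t$. For $t\ge1$, the \emph{frontier link} is the link that ends in $x_t$. Using the worlds of this link, we put
\[
W_t^-=W_{t-1}\cup\{w_{D+1},\dots,w_{L-2}\}.
\]

A \emph{diamond} is a subformula $\dia\psi$ of $\varphi$, and $\psi$ is its \emph{argument}. The diamonds $\dia\beta^a_{\lambda,r}$, where $D<r\le L+1$, are \emph{special}. The diamonds that come from the displayed boxes of $[\lambda]\chi$ and $[\lambda]^-\chi$ are \emph{downward} and \emph{upward}, respectively. The remaining ones are $\dia\beta_{\lambda,r}$ for $r\le D$, $\dia s$, $\dia\dia s$, $\dia\neg\Phi$ and $\dia\neg\square\Phi$. Every member of $Q$ is a Boolean combination of variables, diamonds, $s$ and $@_s\square\square\Phi$.

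\begin{lemma}\label{lemtruth}
Let $|\sigma|=t\ge1$. The following hold in $\M_\sigma$.
\begin{enumerate}
\item[(a)] The formula $\beta_{\lambda,r}$ holds exactly at the worlds $w_r$ of complete $\lambda$-links. For $r\le L$, the same is true of $\beta^a_{\lambda,r}$, with the further condition that $x\lambda$ satisfies $g_a$.
\item[(b)] Consider a downward diamond of $[\lambda]\chi$ or an upward diamond of $[\lambda]^-\chi$. Either its argument is equivalent to $\call\land\neg\chi$, or there is an $r$, depending only on the diamond, such that the argument holds exactly at position $r$ of those $\lambda$-links for which $\chi$ fails at $x\lambda'$ (downward case) or at $x$ (upward case).
\item[(c)] The formula $\dia s$ holds exactly at buffers, and $\dia\dia s$ exactly at sites and at $o$.
\item[(d)] The formula $\Phi$ holds at all worlds other than $x_t$. The diamonds $\dia\neg\Phi$ and $\dia\neg\square\Phi$ are false throughout $W_t^-$, and $\varphi$ holds at $x_0$.
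\end{enumerate}
\end{lemma}
\begin{proof}
A walk of increasing positions in a link ends in $x\lambda$ or $x\lambda'$. It can reach $x\lambda$ only through unprimed worlds. The two ends have the same counter, and $x\lambda'$ satisfies neither $g_0$ nor $g_1$. A walk of decreasing positions ends in $x$. This gives (a) and (b), and (c) is immediate.

The formula $C$ holds everywhere, so for (d) we check $\Psi$ at $x_l$ for $l<t$. The link ending in $x_{l+1}$ is complete. If $x_l$ is a call, then $x_{l+1}$ is $x_l1$ or $x_l3$, as $\Psi$ requires. If $x_l$ is a token, then $l<N$ gives $x_l=x\lambda3$ with $\lambda\in\{1,2\}$, and $x_{l+1}=x(\lambda+1)$. Hence $\Ret$ holds at $x\lambda$. Finally, $x_t$ cannot be reached from $W_t^-$ in at most two steps. \qed
\end{proof}

\begin{lemma}[persistence]\label{lempersist}
Let $1\le|\sigma|=t<N$, $a\in\{0,1\}$ and $w\in W_t^-$. Every $\psi\in P$ that holds at $w$ in $\M_\sigma$ also holds there in $\M_{\sigma a}$. If $t<h$, this is true for every $\psi\in Q$.
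\end{lemma}
\begin{proof}
We apply Lemma~\ref{lemtruth} to both models. The variables, $s$, $@_s\square\square\Phi$, and the diamonds in (c) and (d) keep their values at $w$. Apart from $o$, the only world that gains a neighbour is the world $w_D$ of the new frontier link. It already had a neighbour at position $D+1$. Hence downward diamonds keep their values as well.

Diamonds with a $\beta$-formula as argument can change only from false to true. The same follows for $\Ret$, so upward diamonds can change only from true to false. The set $P$ contains diamonds of the former kind only unnegated, and upward diamonds only negated. The first claim follows by induction along the Boolean clauses in the definition of $P$.

Let $t<h$. Then $\Go_2$ and $\Go_3$ are false everywhere in both models, so upward diamonds keep their values. The $\beta$-formulas become true only at worlds of the $1$-link below $x_t$ and at $x_{t+1}$. None of these is adjacent to $W_t^-$. Thus no diamond changes its value at $w$. \qed
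\end{proof}

A member of $Q$ is \emph{critical} if a special diamond occurs in it outside the scope of every other $\dia$. By inspection, a critical formula is equivalent to one of
\[
\dia\beta^a_{\lambda,r+1},\qquad \beta^a_{\lambda,r}\qquad(D\le r\le L),\qquad\quad \beta_{\lambda,D},
\]
or to the negation of one of them. We call it \emph{positive} in the first case and \emph{negative} in the second.

\begin{lemma}\label{lemfrontier}
Let $|\sigma|=t-1$ with $1\le t\le N$, and put $\M^a=\M_{\sigma a}$. Let $w_r,w'_r$ be the worlds of the frontier link, and let $Z$ be the set of those with $2\le r\le L-2$.
\begin{enumerate}
\item[(a)] At each world of $W_{t-1}\setminus\{w_D\}$, the models $\M^0$ and $\M^1$ agree on $Q$.
\item[(b)] For $D\le r\le L-2$, the worlds $w_r$ and $w'_r$ agree in $\M^a$ on all non-critical members of $Q$.
\item[(c)] In $\M^a$, no positive critical formula holds in $Z\setminus\{w_D,\dots,w_{L-2}\}$. If one holds at $y\in Z$ in $\M^0$ and at $y'\in Z$ in $\M^1$, then $y=y'=w_D$.
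\item[(d)] Let $G$ be the subgraph induced on $W_{t-1}\cup\{w_{D+1},\dots,w_L\}$. It is irreflexive and symmetric. If a diamond $\dia\psi$ holds in $\M^a$ at a world $y\ne w_L$ of $G$, then $\psi$ holds in $\M^a$ at a $G$-neighbour of $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Lemma~\ref{lemtruth} throughout.

(a) On $W_{t-1}$, the two models agree on variables and on non-special diamonds. The arguments of special diamonds differ only at $w_{D+1},\dots,w_L$ and $x_t$. The only neighbour of these worlds in $W_{t-1}$ is $w_D$.

(b) The two worlds satisfy the same variables, and both have neighbours exactly at positions $r-1$ and $r+1$. So they agree on downward and upward diamonds. They have the same neighbours among $w_1,\dots,w_D$, so they agree on the diamonds $\dia\beta_{\lambda,r'}$. The other non-special diamonds are false at both.

(c) Within $Z$, a special diamond can hold only at $w_D,\dots,w_{L-2}$, and in $\M^a$ only if its superscript is $a$. The same follows for the formulas $\beta^0_{\lambda,r}$ and $\beta^1_{\lambda,r}$. Within $Z$, the formula $\beta_{\lambda,D}$ can hold only at $w_D$.

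(d) The one-way edge is not in $G$. Apart from $w_L$, only $o$ has successors outside $G$. At every buffer seen by $o$, the argument $\dia s$ is true and the arguments of all other diamonds are false. So the buffer of $x_0$ serves as a witness. \qed
\end{proof}

\subsection{Following an Arbitrary Rule}

A sound rule need not say where its new nominals lie. Nevertheless, they can always be found near the old ones. We assume that each rule has an old nominal, declaring an unused one if necessary.

\begin{lemma}\label{lemlocal}
For every sound rule there is a number $c$ with the following property. In every orthomodel satisfying the premises, some alternative can be made true by placing each new nominal within distance $c$ of an old nominal of the rule.
\end{lemma}
\begin{proof}
For each $c$, a first-order sentence says that the frame is irreflexive and symmetric, that the premises hold, and that no placement within distance $c$ makes an alternative true. These sentences become stronger as $c$ grows. If each is satisfiable, then by compactness they have a common model. Restrict it to the connected components of the old nominals. This does not change the truth of formulas whose nominals lie in these components. In the restriction the premises hold and no placement works, contrary to soundness. \qed
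\end{proof}

Now fix a calculus. Choose $c\ge1$ that satisfies Lemma~\ref{lemlocal} for all its rules, and that bounds both their modal depth and their numbers of new nominals. \emph{From now on, let $D\ge2c+2$.}

\begin{definition}
Let $\Theta$ be a set of permitted formulas $@_i\psi$. Let $\approx$ be the least equivalence relation on $\Nom$ such that $i\approx j$ whenever $@_ij\in\Theta$.
\begin{itemize}
\item $\Theta$ is \emph{coherent} if its relational formulas are jointly true in some orthomodel.
\item A map $f$ from $\Nom$ to worlds \emph{realizes} $\Theta$ in $\M_\sigma$ if $f(s)=o$ and all formulas of $\Theta$ are true when nominals are interpreted by $f$, with two exceptions. A formula $@_i\neg j$ may fail, and $@_i\neg\dia j$ may fail if $i\not\approx s$ and $j\not\approx s$.
\item For $|\sigma|<N$, the set $\Theta$ is \emph{$\sigma$-undecided} if it is coherent and a single map $f:\Nom\to W_{|\sigma|}$ realizes it in both $\M_{\sigma0}$ and $\M_{\sigma1}$.
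\end{itemize}
\end{definition}

In the next two lemmas we keep the notation of Lemma~\ref{lemfrontier}. We assume that $\Theta$ is $\sigma$-undecided by means of $f$, and that a rule instance consisting of permitted formulas is applied to $\Theta$.

\begin{lemma}[rule lemma]\label{lemrule}
For each $a\in\{0,1\}$ there are an alternative $A_a$ and a map
\[
f_a:\Nom\to W_{t-1}\cup\{w_{D+1},\dots,w_{D+c}\}
\]
such that $\Theta\cup A_a$ is coherent, $f_a$ realizes it in $\M^a$, and $f_a$ agrees with $f$ except on the new nominals.
\end{lemma}
\begin{proof}
We first duplicate worlds so that all relational formulas of $\Theta$ become true. Extend $G$ to an undirected graph $H$ by adding one world $[i]$ for each $\approx$-class other than that of $s$. Join $[i]$ to all $G$-neighbours of $f(i)$. Join two added worlds $[i]$ and $[j]$ if $@_i\dia j\in\Theta$ for some representatives. Let $i$ denote $o$ if $i\approx s$, and $[i]$ otherwise.

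Define $\pi:H\to G$ by $\pi([i])=f(i)$ and by the identity on $G$. It maps the neighbours of any world $u$ onto the $G$-neighbours of $\pi(u)$. In particular, $H$ is irreflexive. Also, $u$ is adjacent to $o$ exactly when $\pi(u)$ is.

All relational formulas of $\Theta$ hold in $H$. For equalities, edges, and non-edges involving the class of $s$, this follows from the construction and the fact that $f$ realizes $\Theta$. For inequalities and the other non-edges, it follows from coherence.

For permitted $\psi$, define $u\Vdash\psi$ as follows. If $\psi$ is relational, it means truth at $u$ in $H$. If $\psi\in Q\setminus\{s,\neg s\}$, it means $\M^a,\pi(u)\models\psi$. The two clauses agree on $\dia s$ and $\neg\dia s$. All formulas of $\Theta$ hold in the sense of $\Vdash$. Moreover, $\Vdash$ obeys the usual truth clauses at every $u$ with $\pi(u)\ne w_L$. This follows from Lemma~\ref{lemfrontier}(d) and from the fact that $s$ occurs in $\varphi$ only in $\dia s$ and in $@_s$.

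Write $\alpha^*$ for the result of applying the substitution of the instance to $\alpha$. Subformulas of permitted formulas are permitted. So we can turn $H$ into an orthomodel for the rule: a variable $v$ is true at $u$ if $u\Vdash v^*$, and an old nominal $j$ denotes the world of $j^*$.

Place the new nominals anywhere within distance $c$ of the old ones, and let the corresponding fresh nominals of the instance denote the same worlds. By freshness, this affects neither $\Theta$ nor the valuation. The $\pi$-images of all named worlds now lie in $W_{t-1}\cup\{w_{D+1},\dots,w_{D+c}\}$. Evaluating a formula of the rule visits only worlds within distance $c$ of named worlds. Since $D+2c<L$, none of them is mapped to $w_L$. By induction on subformulas, a formula $@_j\alpha$ of the rule is therefore true in $H$ if and only if its instance holds in the sense of $\Vdash$.

In particular, the premises are true. Lemma~\ref{lemlocal} gives a placement for which some alternative $A_a$ holds in the sense of $\Vdash$. Then $H$ shows that $\Theta\cup A_a$ is coherent. Composing the interpretation of nominals with $\pi$ gives $f_a$. \qed
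\end{proof}

The maps $f_0$ and $f_1$ may be quite different even when they lead to the same alternative. We show that in this case they can be combined.

\begin{lemma}[merging lemma]\label{lemmerge}
If $A_0=A_1$, then $\Theta'=\Theta\cup A_0$ is $\sigma$-undecided.
\end{lemma}
\begin{proof}
Coherence is given by Lemma~\ref{lemrule}. We construct a map $f':\Nom\to W_{t-1}$ that realizes $\Theta'$ in both models.

Call $i$ \emph{settled} if $f_0(i)=f_1(i)\in W_{t-1}$, and then let $f'(i)$ be this world. Only new nominals can be unsettled, so at most $c$ nominals are. Join two unsettled nominals $i,j$ if $@_ij$ or $@_i\dia j$ lies in $\Theta'$. We define $f'$ separately on each connected component $K$ of this graph.

No equality in $\Theta'$ joins a settled nominal to an unsettled one. In particular, the nominals equivalent to $s$ are settled and are mapped to $o$. So each non-edge that $f'$ must respect amounts to a formula $@_i\neg\dia s$, which both $f_0$ and $f_1$ satisfy. We treat these formulas as members of $\Theta'$. It remains to check, for each $K$, the equalities and edges that involve $K$, and the formulas $@_i\psi\in\Theta'$ with $i\in K$ and $\psi\in Q\setminus\{\neg s\}$.

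\smallskip\noindent\emph{Case 1: for some $a$, the set $f_a(K)$ avoids $\{w_D,\dots,w_{D+c}\}$.}
Put $f'=f_a$ on $K$. Equalities and edges hold because $f'$ also agrees with $f_a$ on settled nominals. The formulas $@_i\psi$ hold in $\M^a$, and hence in both models by Lemma~\ref{lemfrontier}(a).

\smallskip\noindent\emph{Case 2: both $f_0(K)$ and $f_1(K)$ meet this set.}
Since $K$ is connected and $|K|\le c$, both images lie in the frontier link between positions $D-c$ and $D+2c$. Hence they lie in $Z$. No $i\in K$ carries a positive critical formula, since Lemma~\ref{lemfrontier}(c) would then make $i$ settled.

Let $\rho$ send $w_r$ to $w'_r$ for $r\ge D$ and fix the other worlds of $Z$. Put $f'=\rho\circ f_0$ on $K$. The map $\rho$ preserves edges within $Z$, so equalities and edges inside $K$ hold. Consider an edge between $i\in K$ and a settled nominal $j$, where $\rho$ moves $f_0(i)$. Since $f'(j)\in W_{t-1}$, there are two possibilities:
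\begin{itemize}
\item $f_0(i)=w_D$ and $f'(j)\in\{w_{D-1},w'_{D+1}\}$;
\item $f_0(i)=w_{D+1}$ and $f'(j)=w_D$.
\end{itemize}
In both, $f'(j)$ is adjacent to $f'(i)$.

Finally, consider $@_i\psi$ with $i\in K$. If $\psi$ is non-critical, it holds at $f'(i)$ in $\M^0$ by Lemma~\ref{lemfrontier}(b). If it is critical, it is negative, and it holds there by Lemma~\ref{lemfrontier}(c). As $f'(i)\in W_{t-1}\setminus\{w_D\}$, it also holds in $\M^1$ by Lemma~\ref{lemfrontier}(a). \qed
\end{proof}

\subsection{Counting Branches}

\begin{theorem}[lower bounds]\label{thmlower}
For every calculus there is a number $D$ such that, for all $m\ge1$, the valid formula $\theta_{m,D}$, which has one nominal and length $O(mD)$, satisfies the following.
\begin{enumerate}
\item Every polarized proof of it in the calculus has at least $2^{2^{2^m}}$ branches.
\item Every analytic proof of it in the calculus has at least $2^{2^m-1}$ branches.
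\end{enumerate}
\end{theorem}
\begin{proof}
Take $D=2c+2$ and fix a proof. Let $T=N$ in the polarized case and $T=h$ in the analytic case. We claim that if $|\sigma|<T$, then a node carrying a $\sigma$-undecided set $\Theta$ has at least $2^{T-|\sigma|}$ leaves below it. We use induction on the height of the subtree at that node.

Lemma~\ref{lemrule} gives alternatives $A_0$ and $A_1$, so the node is not a leaf. If $A_0=A_1$, the corresponding child is $\sigma$-undecided by Lemma~\ref{lemmerge}, and the induction hypothesis applies.

Otherwise they give two different children. Put $t=|\sigma|+1$. If $t=T$, there are at least two leaves, as required. Let $t<T$. The values of $f_a$ lie in $W_t^-$, and the edges within this set do not change when the model grows. By Lemma~\ref{lempersist}, the map $f_a$ therefore realizes $\Theta\cup A_a$ in both $\M_{\sigma a0}$ and $\M_{\sigma a1}$. So $\Theta\cup A_a$ is $\sigma a$-undecided, and each of the two children has at least $2^{T-t}$ leaves below it. This proves the claim.

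Map $i_0$ to $x_0$ and every other nominal to $o$. By Lemma~\ref{lemtruth}(d), this shows that the root is undecided for the empty sequence. Hence there are at least $2^T$ leaves. \qed
\end{proof}

By Lemma~\ref{lemvalid}, the formulas $\theta_{m,D}$ hold in all symmetric models. A rule that is sound for symmetric models is sound for orthomodels. So the theorem also covers calculi for the hybrid logic of all symmetric frames.

\section{Upper Bounds}\label{secupper}

In this section, $\theta$ is a valid formula and $n$ is the length of $\neg\theta$. We never apply a rule if one of its alternatives is already contained in the branch, since such a step can be skipped.

\subsection{Polarized Proofs}

The first bound makes the termination argument of \cite{NT} quantitative.

\begin{theorem}\label{thmupper3}
Every valid $\theta$ has a proof of size $2^{2^{2^{O(n)}}}$ in $\TAB$.
\end{theorem}
\begin{proof}
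Take a proof given by Theorem~\ref{thmNT}, and consider one of its branches. At most $n+1$ of its nominals are not generated, and each nominal generates at most $n$ others. Since $|Q|\le2n$, the loop check $(\mathcal D)$ bounds the depth of generation by $2^{2n}$. So the branch contains at most $B=(n+1)^{2^{2n}+1}$ nominals, and at most $B(2n+4B)$ formulas. Every step adds a formula and has at most two alternatives. \qed
\end{proof}

\subsection{Analytic Proofs}

Let $\Sigma$ be the set of subformulas of $\neg\theta$. A nominal $i$ \emph{has type} $\tau\subseteq\Sigma$ on a branch if the branch contains $@_i\psi$ for all $\psi\in\tau$ and $@_i\neg\psi$ for all $\psi\in\Sigma\setminus\tau$. A nominal can be given a type by at most $n$ successive analytic cuts.

Begin a proof by giving types to all nominals $l$ in $@_{i_0}\neg\theta$. This produces $2^{O(n^2)}$ \emph{initial branches}. Fix one, and let $\tau_l$ be the type of $l$ on it. We may assume that $\neg\theta\in\tau_{i_0}$, and that $l\in\tau_l$ whenever $l\in\Sigma$. Otherwise the branch closes at once or after $[\mathit{Ref}]$.

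A type $\tau$ is \emph{admissible} if the following hold for formulas in $\Sigma$:
\begin{itemize}
\item $\neg\psi\in\tau$ iff $\psi\notin\tau$, and $\psi\land\chi\in\tau$ iff $\psi,\chi\in\tau$;
\item $@_l\psi\in\tau$ iff $\psi\in\tau_l$;
\item if $\tau$ contains a nominal $l$, then $\tau=\tau_l$.
\end{itemize}
Two types are \emph{compatible} if they contain no common nominal and, for every $\dia\psi\in\Sigma$, each contains $\dia\psi$ whenever the other contains $\psi$.

\begin{lemma}\label{lemclose}
A branch closes in $O(1)$ steps if some nominal has an inadmissible type, or if it contains $@_i\dia j$ where $i$ and $j$ have incompatible types.
\end{lemma}
\begin{proof}
A failure of admissibility is exposed by the Boolean rules, $[@]$, $[\neg @]$ or $[Id]$. A failure of the condition on diamonds is exposed by $[\neg\dia]$ or $[\square_{sym}]$. Suppose that the branch contains $@_i\dia j$, $@_il$ and $@_jl$. As in \cite[Lemma 11]{NT}, we obtain $@_j\neg i$ by $(\mathcal I)$ and $[\neg\dia]$, and $@_ii$ by $[\mathit{Ref}]$. Then $[Id]$ gives $@_l\neg i$ and $@_li$. \qed
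\end{proof}

So we may also assume that all $\tau_l$ are admissible. Start with the set of admissible types. Repeatedly delete a type containing some $\dia\psi$ for which no remaining compatible type contains $\psi$. Let $\tau^1,\tau^2,\dots$ be the deleted types in order, and let $\dia\psi^r$ be the reason for deleting $\tau^r$.

\begin{lemma}\label{lemelim}
Some $\tau_l$ is deleted.
\end{lemma}
\begin{proof}
Suppose not. Take one world for each remaining type that contains a nominal, and two worlds for each other remaining type. Join distinct worlds whose types are compatible. Read the variables off the types, and let $l$ denote a world of type $\tau_l$. This is an orthomodel.

By induction, a formula of $\Sigma$ holds at a world exactly when it lies in the type of that world. In the case of $\dia\psi$, note that a type compatible with itself contains no nominal, and so has two copies. Hence $\neg\theta$ holds at $i_0$, a contradiction. \qed
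\end{proof}

\begin{theorem}\label{thmupper2}
Every valid $\theta$ has a proof of size $2^{2^{O(n)}}$ in $\TAB$ with analytic cut.
\end{theorem}
\begin{proof}
Suppose that $i$ has type $\tau^r$. Apply $[\dia]$ to $@_i\dia\psi^r$ and give the new nominal a type. On each resulting branch, either that type is $\tau^{r'}$ with $r'<r$, or the branch closes in $O(1)$ steps by Lemma~\ref{lemclose}.

Start from the nominal given by Lemma~\ref{lemelim} and repeat. There are at most $2^n$ rounds, so the proof has height $O(n^2+n2^n)$. On an open branch the successive nominals have different types, so $(\mathcal D)$ is respected. \qed
\end{proof}

The count in the proof of Theorem~\ref{thmupper3} also shows that analytic cut preserves termination.

\begin{corollary}
For valid formulas of length at most $n$, the worst-case size of a smallest proof is $2^{2^{2^{\Theta(n)}}}$ in $\TAB$, and $2^{2^{\Theta(n)}}$ in $\TAB$ with analytic cut.
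\end{corollary}
\begin{proof}
Combine Theorems~\ref{thmlower}, \ref{thmupper3} and~\ref{thmupper2}. \qed
\end{proof}

\subsection{Beyond Analytic Proofs}

One might expect Theorem~\ref{thmlower} to survive if formulas of bounded complexity over $Q$ are allowed. It does not, because new nominals can then serve as extension variables. Consider the following rules, in which $k$ is new.
\[
\begin{array}{ll}
{[\mathit{Def}]} & @_j\neg l\ \ /\ \ @_k\bigl(@_kl\leftrightarrow(@_ip\land @_{i'}q)\bigr)\\[2pt]
{[\mathit{If}]} & /\ \ @_k\bigl((@_jq\land @_i\dia p\to @_i\dia k\land @_kp)\land(\neg @_jq\to @_ik)\bigr)
\end{array}
\]
Both are sound. For $[\mathit{Def}]$, place $k$ at $l$ or at $j$. For $[\mathit{If}]$, place $k$ at a witness of $@_i\dia p$ if $@_jq\land @_i\dia p$ holds, and at $i$ otherwise.

\begin{theorem}\label{thmupper1}
In the calculus consisting of the rules of $\TAB$, cut, $[\mathit{Def}]$ and $[\mathit{If}]$, every valid $\theta$ has a proof of size $2^{O(n^2)}$ with the following property. For each $@_k\chi$ in the proof, $\chi$ is a Boolean combination of at most five formulas of the form $\psi$ or $@_i\psi$ with $\psi$ permitted.
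\end{theorem}
\begin{proof}
It suffices to close each initial branch with $2^{O(n)}$ nodes. By Lemma~\ref{lemelim}, some nominal $l$ has type $\tau^M$, where $M\le2^n$. Apply $[\dia]$ to $@_l\dia\psi^M$. Then $(\mathcal I)$ and $[\neg\dia]$ give a formula $@_j\neg l$, so $[\mathit{Def}]$ is available.

Put $y_M=l$, and do the following for $r=M,\dots,1$, without branching. For each $t\le r$, use $[\mathit{Def}]$ at most $n$ times to obtain an equality $E_{r,t}$ that expresses that $y_r$ satisfies exactly the formulas of $\Sigma$ in $\tau^t$. Then use $[\mathit{If}]$ to introduce $y_{r-1}$ with
\[
E_{r,r}\land @_{y_r}\dia\psi^r\to @_{y_r}\dia y_{r-1}\land @_{y_{r-1}}\psi^r,
\qquad
\neg E_{r,r}\to @_{y_r}y_{r-1}.
\]
Whenever one of the added formulas, together with known values of its components, forces the value of another component, a cut adds that value with $O(1)$ nodes. In particular, once $y_r$ has a type, each $E_{r,t}$ can be evaluated with $O(n)$ nodes.

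Next, for $r=1,\dots,M$ and each $t\le r$, cut on $E_{r,t}$ and continue on the negative side. We close the positive side as follows. Give types to $y_r$ and $y_{r-1}$, and evaluate all their equalities $E$. The branch closes unless $y_r$ has type $\tau^t$.
\begin{itemize}
\item If $t<r$, we obtain $@_{y_r}y_{r-1}$. By $[Id]$, the branch closes unless $y_{r-1}$ has type $\tau^t$.
\item If $t=r$, we obtain $@_{y_r}\dia y_{r-1}$ and $@_{y_{r-1}}\psi^r$. By Lemma~\ref{lemclose}, the branch closes unless $y_{r-1}$ has a type deleted before $\tau^r$.
\end{itemize}
In the remaining cases, some $E_{r-1,t'}$ with $t'\le r-1$ evaluates to true. Its negative side was chosen earlier, so the branch closes.

There are at most $M^2$ such side proofs, each of size $2^{O(n)}$. The main branch ends on the negative side of $E_{M,M}$, and it closes because $y_M$ has type $\tau^M$. All formulas used are permitted or arise by decomposing conclusions of $[\mathit{Def}]$ and $[\mathit{If}]$, so they have the stated form. \qed
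\end{proof}

\section{Conclusion and Future Work}\label{secconc}

For finite tableau calculi for undirected graphs, the best possible worst-case proof size is governed by the formulas allowed on a branch. It is triply exponential for polarized proofs and doubly exponential for analytic proofs. With small Boolean combinations it is at most singly exponential. In particular, no change of rules, loop check or strategy removes an exponential from $\TAB$ while its proofs remain polarized trees built from finitely many sound schematic rules.

Our lower bounds do not cover procedures that share results between branches, as caching does \cite{DoM}, or rules that rewrite an entire branch. It would be interesting to have rule-independent bounds for these.

Theorem~\ref{thmupper1} concerns only the existence of small proofs. We leave open whether its rules admit a natural loop check that gives termination and preserves the bound.

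\end{document}
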